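# The Exact Minimax Error of Distributed Composite Optimization on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest error that can be guaranteed after $T$ communication rounds in high-dimensional distributed convex optimization. Each agent holds a smooth loss and a nonsmooth term composed with a linear mapping, subject to given local and global Lipschitz bounds. For every network and every $T$ at least its diameter, the minimax error equals the value of an explicit convex program, with no loss in the constant. A deterministic method with fixed coefficients approaches this value. No randomized protocol does better, even with unlimited local computation and messages of subexponential length.

For nonsmooth problems we evaluate the program on every graph, up to a power of $\log T$. The answer is a covering formula that combines ball radii with effective resistances and does not involve the norms of the linear mappings. On large complete graphs we find the sharp constant, which has a transition at $T=N\ln 2/4$ for $N$ agents.

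*Key words:* Composite optimization, distributed optimization, communication complexity, minimax error.

## 1 Introduction

Let $N\ge2$ agents on a connected undirected graph seek to solve
$$\min_{x\in\mathbb R^n}F(x)=\sum_{i=1}^N\big(f_i(x)+h_i(x)\big),\qquad h_i(x)=r_i(B_ix).\tag{1}$$
The convex functions $f_i,r_i$ and the matrix $B_i$ are private to agent $i$, and $f_i$ is smooth.

Guo, Cao, Shi and Yang [1] proposed the balanced primal–dual method BALPA-Dist for (1). Their aim was to remove the inefficiency caused by large $\|B_i\|$, and their stepsize condition involves neither these norms nor the network. Their error bound, however, still involves both. How much of this dependence is unavoidable? We let each agent do anything at all with its own data, and we compute the best error achievable in $T$ rounds.

**Table 1.** Error after $T$ rounds for a 1-Lipschitz objective and comparison radius 1. The network has diameter $\Delta$.

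| Result | Error | Scope |
|---|---|---|
| Subgradient method on a spanning tree | $O(\sqrt{\Delta/T})$ | upper bound |
| Randomized smoothing [3] | $O(\Delta n^{1/4}/T)$ | upper bound |
| Lower bound of [3] | $\Omega(\Delta/T)$ | linear-span methods |
| **Theorems 1 and 2** | exactly $v$, defined in (2) | all protocols, $n\to\infty$ |
| **Theorem 3** | formula (6), up to logarithms | all protocols, $n\to\infty$ |

### 1.1 Related Work

Arjevani and Shamir [2] proved round lower bounds for methods obeying a span condition, and asked for multi-round bounds without such a condition. Span conditions remain in use in recent work [7]. Lower bounds for proximal oracles appear in [5], and bounds on the total number of bits in [9].

Rates of order $1/T$ in terms of *local* Lipschitz constants are given in [3,4]. These constants can grow with $\|B_i\|$. Scaman et al. [3] also studied *global regularity*, where only the Lipschitz constant of the sum is prescribed. Their bounds differ by a factor $n^{1/4}$, and they left the optimal algorithm as an open problem. The parallel method of [6] improves on randomized smoothing but also depends on the dimension. Global constants for smooth strongly convex problems are studied in [8].

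Our technique draws on two lines of work. Performance estimation expresses the worst case of a given method as a semidefinite program [10], including decentralized methods [12]. Drori and Taylor [11] showed that the multipliers of orthogonality constraints in such a program define a fixed-step method, and we use that idea. Our lower bound uses round elimination [13]. In particular, it hides a correlated instance among private decoys, as in Alon, Nisan, Raz and Weinstein [14].

### 1.2 Our Contributions

The main result is that a single convex program describes both the best protocol and the hardest instance. Its multipliers give an algorithm (Theorem 1). Its feasible points give instances that are hard for every protocol (Theorem 2). This answers the question in [2] for the classes considered here. For globally Lipschitz objectives in high dimension, it also settles the communication part of the open problem in [3].

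We then identify the network parameter under global regularity at every accuracy (Theorem 3). Cover the graph by balls. Up to logarithms, accuracy $\varepsilon$ costs $\varepsilon^{-2}$ times the sum of the radii, plus $\varepsilon^{-1}$ times the square root of the optimal commute time between the centers. The best cover gives the true complexity.

Finally, we obtain the sharp constant on complete graphs, and bounds without logarithms on two further families.

### 1.3 Notations and Organization

Notations: $V$ is the node set, $d$ the hop distance, and $\Delta$ the diameter. The ball $\mathcal B(i,\rho)$ consists of the nodes within distance $\rho$ of $i$. Norms are Euclidean, and $\phi^*$ is the convex conjugate of $\phi$.

Organization: Section 2 introduces the program and the algorithm. Section 3 states the general theorems, Section 4 treats examples, and Section 5 concludes. The longer proofs are in the appendices.

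## 2 Algorithm Development

Index the $2N$ functions $f_i,h_i$ as *terms* $\phi_a$, and let $\mathcal H$ be the set of indices of the $h_i$.

**Assumption 1.** Each $\phi_a:\mathbb R^n\to\mathbb R$ is convex and $M_a$-Lipschitz. Each $\nabla f_i$ is $L_i$-Lipschitz, and $\sum_ih_i$ is $M$-Lipschitz. Here $0\le M_a<\infty$ and $L_i,M>0$.

We call such instances *admissible*. The $M_a$ may be arbitrarily large. Taking $M_a=0$ removes a term, and taking $M\ge\sum_{a\in\mathcal H}M_a$ removes the global condition.

A *protocol* runs for $T\ge\Delta$ synchronous rounds. In each round, each agent sends at most $b$ bits to each neighbor. A message is any measurable function of the agent's own data, its received messages and shared randomness. The graph and the constants are public. At the end, a designated agent $o$ outputs $\hat x\in\mathbb R^n$. For a given $R>0$, its error is
$$\mathrm{Err}=F(\hat x)-\min_{\|u\|\le R}F(u).$$
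This is the optimality gap whenever $F$ has a minimizer of norm at most $R$.

### 2.1 A Convex Program Attached to the Network

Put $T_i=T-d(i,o)$. If agent $i$ owns term $a$, write $T_a=T_i$. The distance between two terms is the distance between their owners. Set $\gamma_a=1/L_i$ if $\phi_a=f_i$, and $\gamma_a=0$ for $a\in\mathcal H$.

An *event* is a pair $(a,t)$ with $0\le t\le T_a$. For two events, write $(a',s)\preceq(a,t)$ if $s+d(a,a')\le t$. This means that a vector computed at $(a',s)$ can be available at $(a,t)$.

The variables are vectors $x$ and $g_{a,t}$, $0\le t\le T_a+1$, in a Euclidean space of any dimension. Abbreviate $g_a=g_{a,T_a+1}$. Define
$$v=\max\ \Big\{-\sum_a\ \max_{z\in\operatorname{conv}\{g_{a,t}\}_t}\Big[\langle z,x\rangle+\frac{\gamma_a}2\big(\|g_a\|^2-\|z\|^2\big)\Big]\Big\}\tag{2}$$
subject to $\|x\|\le R$, $\|g_a\|\le M_a$ and
$$\langle g_a-g_{a,t},\,g_{a',s}\rangle=0\quad\text{for all events }(a',s)\preceq(a,t),\tag{3a}$$
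$$\Big\langle\sum_ag_a,\,g_{a',s}\Big\rangle=0\quad\text{for all events }(a',s),\tag{3b}$$
$$Q_\theta:=\sum_{a\in\mathcal H}\|g_a\|^2+\sum_{a\ne a'\in\mathcal H}\langle g_{a,\theta_a},g_{a',\theta_{a'}}\rangle\le M^2.\tag{3c}$$
In (3c), $\theta$ ranges over all choices $\theta_a\in\{0,\dots,T_a+1\}$, and the second sum is over ordered pairs.

The constraints are linear in the Gram matrix of the variables, and the objective is a minimum of linear functions of it. Hence (2) is a convex program. Without smooth terms it is a semidefinite program. By (3a), $\|g_{a,t}\|\le\|g_a\|$, so the maximum is attained.

One may think of $g_a$ as a subgradient at the output, and of $g_{a,t}$ as its owner's forecast of that subgradient at time $t$. Condition (3a) says that the forecast error is orthogonal to all available information.

### 2.2 The Optimal Algorithm

Introduce real multipliers $c,\hat c$ for (3a) and (3b), and multipliers $p_\theta\ge0$ for (3c). Put
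$$y_{a,t}=\sum_{(a',s)\preceq(a,t)}c_{a,t}^{a',s}g_{a',s},\qquad \hat x=\sum_{\text{events }(a,t)}\hat c_{a,t}\,g_{a,t}.\tag{4}$$
For each $a$, take also a finitely supported distribution of probability vectors $\lambda=(\lambda_t)_{t=0}^{T_a+1}$. Denote its expectation by $\mathbb E_a$, and write $g_{a,\lambda}=\sum_t\lambda_tg_{a,t}$. The Lagrangian is
$$\begin{aligned}\mathcal L={}&-\sum_a\mathbb E_a\Big[\langle g_{a,\lambda},x\rangle+\frac{\gamma_a}2\big(\|g_a\|^2-\|g_{a,\lambda}\|^2\big)\Big]+\Big\langle\sum_ag_a,\hat x\Big\rangle\\&+\sum_{\text{events }(a,t)}\langle g_{a,t}-g_a,y_{a,t}\rangle+\sum_\theta p_\theta(M^2-Q_\theta).\end{aligned}$$

The Gram matrices with $\|x\|\le R$ and all $\|g_{a,t}\|\le M_a$ form a compact convex set. The function $\mathcal L$ is affine in the Gram matrix and affine in the multipliers and distributions. Its infimum over the latter is the objective of (2) at feasible points, and $-\infty$ elsewhere. By the minimax theorem [15], for each $\delta>0$ they can be fixed so that
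$$\mathcal L\le v+\delta\quad\text{whenever }\|x\|\le R\text{ and all }\|g_{a,t}\|\le M_a.\tag{5}$$

Set $\alpha_{a,t}=\mathbb E_a\lambda_t$. Set $\beta_{a,t}=\sum_{\theta:\theta_a=t}p_\theta$ for $a\in\mathcal H$, and $\beta_{a,t}=0$ otherwise.

The set $K_a=\operatorname{dom}\phi_a^*$ lies in the ball of radius $M_a$. The function $\psi_a=\phi_a^*-\frac{\gamma_a}2\|\cdot\|^2$ is convex and bounded below on $K_a$. Each agent can therefore form the convex, $M_a$-Lipschitz functions
$$\Phi_{a,t}(y)=\sup_{z\in K_a}\big\{\langle z,y\rangle-\alpha_{a,t}\psi_a(z)+\beta_{a,t}\|z\|^2\big\}.$$

> **Algorithm 1.** At each time $t=0,\dots,T_i$, that is, after $t$ rounds, agent $i$ finds vectors
> $$g_{a,t}\in\partial\Phi_{a,t}(y_{a,t})$$
> for its two terms, with $y_{a,t}$ given by (4). All computed vectors are forwarded along shortest paths. At time $T$, agent $o$ outputs $\hat x$ from (4).

The step is implicit, because $y_{a,t}$ involves the two vectors being computed. A solution exists by Kakutani's theorem, applied on the product of the two balls of radii $M_a$. Each message contains at most $2N$ vectors.

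### 2.3 Compared to Existing Algorithms

If $\gamma_a=\beta_{a,t}=0<\alpha_{a,t}$, the step reads $g_{a,t}\in\partial\phi_a(y_{a,t}/\alpha_{a,t})$. This includes subgradient and proximal steps. The new ingredient is the term $\beta_{a,t}\|z\|^2$, through which the method uses the global Lipschitz bound without loss.

Unlike BALPA-Dist, Algorithm 1 makes no attempt to keep local work cheap. Its purpose is to attain the limit imposed by communication.

## 3 Convergence Analysis

### 3.1 The Exact Minimax Error

In this subsection, $C$ depends on $\delta$, the graph, $T$, $R$ and the constants in Assumption 1. It does not depend on $n$ or $b$.

**Theorem 1.** *In every dimension and on every admissible instance, Algorithm 1 satisfies $\mathrm{Err}\le v+\delta$. With messages rounded to $Cn\log(2n)$ bits, it satisfies $\mathrm{Err}\le v+2\delta$.*

*Proof:* See Appendix A. ∎

**Theorem 2.** *Let $0<\delta<1$ and $n\ge C\log(2b)$. For every randomized protocol with $b$-bit messages, there is an admissible instance on which $\mathrm{Err}\ge v-\delta$ with probability at least $1-\delta$.*

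*Proof:* See Appendix B. ∎

The two theorems give the main result.

**Corollary 1.** *Allow messages of $b(n)$ bits, where $b(n)/(n\log n)\to\infty$ and $\log b(n)=o(n)$. Let $\varepsilon_n$ be the infimum of the errors that a protocol can guarantee with probability $1/2$ on every admissible instance in $\mathbb R^n$. Then $\varepsilon_n\to v$ as $n\to\infty$. The same holds for deterministic protocols.*

### 3.2 Dependence on the Network

From now on, and in Appendices C–E, we consider global regularity. We remove the terms $f_i$, since a Lipschitz loss can be counted as part of $h_i$. We assume that every remaining local bound satisfies $M_i\ge M$. By scaling, we take $M=R=1$, so errors are measured in units of $MR$.

Requiring a minimizer in the unit ball does not change the orders below. Indeed, adding $(\|x\|-1)_+$ to $h_o$ creates such a minimizer, at most doubles the Lipschitz bounds, and cannot decrease the error of any output.

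For $Y\subseteq V$, let
$$H(Y)=\inf_\kappa\max_{i,j\in Y}\mathcal R_\kappa(i,j).$$
Here $\kappa$ ranges over positive edge conductances with total 1, and $\mathcal R_\kappa$ is effective resistance. Thus $2H(Y)$ is the largest commute time within $Y$ under the best edge weights [18]. Define
$$\omega(T)=\min\left\{\sqrt{\frac{\sum_j\rho_j}{T}}+\frac{\sqrt{H(\{c_j\}_j)}}{T}\ :\ V=\bigcup_j\mathcal B(c_j,\rho_j)\right\}.\tag{6}$$
The radii are nonnegative integers. A single ball gives $\omega\le\sqrt{\Delta/T}\le1$, and balls of radius zero give $\omega\le\sqrt{H(V)}/T$.

The next lemma supplies feasible points of (2). For a probability vector $w$ on $V$, put $I(w)=\sum_{i\ne j}w_iw_j/d(i,j)$.

**Lemma 1.** *Let $Y\subseteq V$ have at least two points, with pairwise distances at least $r$, and let $w$ be a probability vector on $Y$. Suppose there is a random 1-Lipschitz function $\zeta$ on $Y$ such that, for $i\ne j$, the variable $\zeta_i-\zeta_j$ has a density bounded by $K/d(i,j)$. Then, for an absolute constant $C$,*
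$$v^{-2}\le C\big(T^2\|w\|^2/r^2+KT\,I(w)\big).$$

*Proof:* See Appendix C. ∎

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for every network and every $T\ge\Delta$,*
$$\frac{c\,\omega(T)}{\log^{7/4}(2T)}\le v\le C\,\omega(T).$$

*Proof:* See Appendix D. ∎

Neither bound contains $M_i$ or $\|B_i\|$. Once the Lipschitz constant of the sum is fixed, these quantities can be removed from the communication rate. The network cannot be removed, and (6) measures its cost.

## 4 Examples

### 4.1 Complete Graphs

**Theorem 4.** *On the complete graph, let $N\to\infty$ and $T/N\to\tau\in(0,\infty)$. Then*
$$\sqrt N\,v\ \longrightarrow\ \begin{cases}\dfrac{2}{\sqrt{e^{4\tau}-1}},&\tau\le\dfrac{\ln2}4,\\[2ex]\dfrac{2}{4\tau+1-\ln2},&\tau\ge\dfrac{\ln2}4.\end{cases}$$

*Proof:* See Appendix E. ∎

For small $\tau$ this gives $v\approx1/\sqrt T$. In that regime, unlimited local computation does not improve even the leading constant of the subgradient method. For large $\tau$ it gives $v\approx\sqrt N/(2T)$.

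### 4.2 Grids and Networks with Two Hubs

**Corollary 2.** *Let $T\ge\Delta$.*

*(a) On a cubic grid of fixed dimension $q\ge3$, we have $v=\Theta\big(\min\{\sqrt{\Delta/T},\sqrt N/T\}\big)$.*

*(b) Join the centers of two stars, each with $m\ge2$ leaves, by a path of length $D$. Then $v=\Theta\big(D/T+\min\{T^{-1/2},\sqrt m/T\}\big)$.*

*Proof:* (a) With unit conductances, the resistances are bounded [18]. Hence $H(V)=O(N)$, and Theorem 3 gives the upper bound. For the lower bound, use Lemma 1 with $Y=V$, $r=1$ and uniform $w$. Take $\zeta_i=\langle U,i\rangle$, where $U$ is uniform on $[-1,1]^q$. Then $K=q/2$ and $I(w)=O(1/\Delta)$.

(b) Cover the stars by two balls of radius 1, and the path by balls of radius 0. This gives $\omega=O(T^{-1/2}+D/T)$. Also $H(V)=O(D^2+m)$, by assigning half the conductance to the path and half to the stars.

For the lower bound, apply Lemma 1 twice with uniform $w$. First take the two centers, with $r=D$ and the difference of the $\zeta$ values uniform on $[-D,D]$. Then take the leaves of one star, with $r=1$ and independent $\zeta_i$ uniform on $[0,1]$. ∎

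When $m\gg D^2$, the error in (b) decays first as $1/T$, then as $1/\sqrt T$, and then again as $1/T$. Both extreme covers in (6) can therefore be polynomially suboptimal.

## 5 Conclusion

In high dimension, the minimax error of (1) under Assumption 1 is the value of the convex program (2). Under global regularity, its order is described by a covering of the network and is free of the norms $\|B_i\|$.

Several questions remain. The program is large, and we make no efficiency claim for the local steps. We do not know whether the logarithm in Theorem 3 is needed. Fixed low dimension and extended-valued regularizers are not covered by the exact characterization.

## Appendix A: Proof of Theorem 1

Fix $u$ with $\|u\|\le R$ and choose $g_a\in\partial\phi_a(\hat x)$. Let $\mu_{a,T_a+1}$ be the point mass at $g_a$.

Suppose first that, at each event, $g_{a,t}$ is the mean of a finitely supported distribution $\mu_{a,t}$ on maximizers in the definition of $\Phi_{a,t}(y_{a,t})$. Comparing these maximizers with $g_a\in K_a$ gives
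$$\alpha_{a,t}\big(\mathbb E_{\mu_{a,t}}\psi_a-\psi_a(g_a)\big)\le\langle g_{a,t}-g_a,y_{a,t}\rangle+\beta_{a,t}\big(\mathbb E_{\mu_{a,t}}\|z\|^2-\|g_a\|^2\big).\tag{7}$$
Fenchel's equality and inequality, together with the convexity of $\psi_a$, give
$$\phi_a(\hat x)=\langle g_a,\hat x\rangle-\psi_a(g_a)-\tfrac{\gamma_a}2\|g_a\|^2,$$
$$\phi_a(u)\ge\langle g_{a,\lambda},u\rangle-\sum_t\lambda_t\mathbb E_{\mu_{a,t}}\psi_a-\tfrac{\gamma_a}2\|g_{a,\lambda}\|^2.\tag{8}$$

Now fix $\theta$ and draw $z_a\sim\mu_{a,\theta_a}$ independently for $a\in\mathcal H$. The vector $\sum_az_a$ is the slope of an affine minorant of $\sum_ih_i$, so its norm is at most $M$. Expanding its expected squared norm yields
$$\sum_{a\in\mathcal H}\big(\mathbb E_{\mu_{a,\theta_a}}\|z\|^2-\|g_a\|^2\big)\le M^2-Q_\theta.\tag{9}$$

Subtract (8) from the identity preceding it, apply $\mathbb E_a$, and sum over $a$. Then use (7), followed by (9) with weights $p_\theta$. The result is $F(\hat x)-F(u)\le\mathcal L$, evaluated at $x=u$. By (5), this is at most $v+\delta$.

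In general, $\Phi_{a,t}^*$ is the closed convex hull of $\alpha_{a,t}\psi_a-\beta_{a,t}\|\cdot\|^2$ restricted to $K_a$. Hence, for every $\eta>0$, there is a finitely supported distribution $\mu_{a,t}$ on $K_a$ with two properties:

- its mean is within $\eta$ of $g_{a,t}$;
- its expected value in the supremum defining $\Phi_{a,t}(y_{a,t})$ is within $\eta$ of that supremum.

Repeat the argument with these means in place of the $g_{a,t}$. The actual $y_{a,t}$ and $\hat x$ differ by $O(\eta)$ from the combinations (4) of the means. They occur only in inner products with vectors of norm at most $2\sum_aM_a$. The bound therefore increases by $O(\eta)$, uniformly in the instance and in $n$. Let $\eta\to0$.

The same estimate applies when transmitted vectors are rounded to accuracy $\eta$, which takes $O(n\log(2n))$ bits for fixed $\eta$. A sufficiently small fixed $\eta$ proves the second assertion. ∎

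## Appendix B: Proof of Theorem 2

We may assume that some $M_a>0$. Fix a maximizer of (2), and put $g=\sum_ag_a$. We construct a random instance. By averaging, it suffices to show that for each deterministic protocol, with probability at least $1-\delta$, the instance is admissible and $\mathrm{Err}\ge v-\delta$. Extend the protocol arbitrarily to inadmissible data.

**Step 1: The instance.** Let $\xi_{a,t}=g_{a,t}-g_{a,t-1}$, with $g_{a,-1}=0$. By (3a),
$$\xi_{a,t+1}\perp g_{a',s}\quad\text{whenever }(a',s)\preceq(a,t).\tag{10}$$

Give agent $i$ a complete $k$-ary tree of depth $T_i+1$, where $k$ is chosen in Step 2. Independently for each agent, choose a uniform *secret path* from the root to a leaf.

Attach a pair of vectors to each vertex, one for each term of the agent. At depth $t$ on the secret path, use the pair $(\xi_{a,t})_a$. At every other vertex of depth $t$, use an isometric copy of this pair in a new orthogonal summand. For a leaf $\ell$, let $w_{a,\ell}$ be the sum of the vectors of term $a$ from the root to $\ell$.

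If the last secret vertex on the way to $\ell$ has depth $t$, then $w_{a,\ell}$ equals $g_{a,t}$ plus a vector in the agent's new summands. By (10), $\|w_{a,\ell}\|=\|g_a\|$. Consequently, for any choice of leaves,
$$\Big\|\sum_{a\in\mathcal H}w_{a,\ell_a}\Big\|^2=Q_\theta\le M^2\quad\text{for some }\theta.\tag{11}$$

Map the enlarged space into $\mathbb R^n$ by a matrix $Z$ with independent $\mathcal N(0,1/n)$ entries. Call the image of each pair the *label* of its vertex. Agent $i$ receives its array of labels, but not its secret path. By (10), these labels are independent, with laws depending only on depth. Denote this product law by $\mu_i$.

Fix a small $\eta>0$, and let $\mathbb B$ be the unit ball of $\mathbb R^n$. Set $\phi_a=0$ if $M_a=0$. Otherwise set
$$\phi_a(y)=\max_{z\in K_a}\Big\{\langle z,y\rangle-\frac{\gamma_a}2\|z\|^2\Big\},\qquad K_a=(1-\eta)\operatorname{conv}\{Zw_{a,\ell}\}_\ell+\eta^2\mathbb B.$$
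Each $f_i$ is $L_i$-smooth. Each nonzero $h_i$ is a maximum of linear forms plus a multiple of the norm, so it has the form $r_i(B_iy)$.

If $n\ge C\log(2k)$, Gaussian concentration and a union bound give the following with probability at least $1-\delta/3$: the map $Z$ preserves all inner products among $x$ and the $w_{a,\ell}$ to within $\eta^2$. On this event, for small $\eta$, the instance is admissible by (11), and $u=(1-\eta)Zx$ has norm at most $R$.

Every convex combination of the $w_{a,\ell}$ is a point of $\operatorname{conv}\{g_{a,t}\}_t$ plus a vector orthogonal to the original space. Therefore
$$F(u)\le-v-\sum_a\frac{\gamma_a}2\|g_a\|^2+O(\eta).$$
Write $\hat x=\|\hat x\|e$ with $\|e\|=1$. Choosing $z=(1-\eta)Zg_a+\eta^2e$ in each nonzero $\phi_a(\hat x)$ gives
$$\mathrm{Err}\ge v-O(\eta)+\|\hat x\|\big(\eta^2+(1-\eta)\langle Zg,e\rangle\big).\tag{12}$$

Fix $\eta$ so that the $O(\eta)$ term is at most $\delta$. On the same event, $\|Zg\|$ is bounded independently of $n$. Round $e$ to a point $\hat e$ of a sufficiently fine net of the unit sphere, which takes $O(n)$ bits. By (12), it remains to prove
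$$\Pr\big(\langle Zg,\hat e\rangle<-\eta^2/2\big)\le2\delta/3.\tag{13}$$

**Step 2: A simulation that reveals the paths gradually.** For $0\le t\le T_i$, let $m_{i,t}$ collect the messages sent by $i$ at time $t$. Take $m_{o,T}=\hat e$. Later messages cannot affect the output. Each $m_{i,t}$ takes at most $2^B$ values, where $B=O(b+n)$.

Let $S_{i,t}$ consist of the secret path of $i$ down to depth $t$, together with its labels. Let $S$ collect all the complete paths and their labels. Write $\mu_i(\cdot\mid S_{i,t})$ for the product law with the specified labels fixed.

Given a transcript $m$, let $A_{i,t}$ be the set of arrays on which agent $i$ sends $m_{i,0},\dots,m_{i,t}$ when it receives the messages prescribed by $m$. Let $A_{i,-1}$ be the set of all arrays. The arrays are independent given $S$. Hence the true law $\mathsf P$ satisfies
$$\mathsf P(m\mid S)=\prod_i\mu_i(A_{i,T_i}\mid S_{i,T_i+1})=\prod_{i,t}q_{i,t}\,\varrho_{i,t},\tag{14}$$
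whenever the following ratios are defined:
$$q_{i,t}=\frac{\mu_i(A_{i,t}\mid S_{i,t})}{\mu_i(A_{i,t-1}\mid S_{i,t})},\qquad\varrho_{i,t}=\frac{\mu_i(A_{i,t}\mid S_{i,t+1})}{\mu_i(A_{i,t}\mid S_{i,t})}.$$

Define a second law $\mathsf Q$ of $(S,m)$. Draw $S$ from its true law. Then generate the messages in time order, choosing $m_{i,t}$ with probabilities $q_{i,t}$. If the denominator vanishes, send a default message.

Under $\mathsf Q$, induction shows that $m_{i,t}$ and $A_{i,t}$ depend only on independent randomness and on the $S_{j,s}$ with $s+d(i,j)\le t$. Orthogonal families of vectors have independent Gaussian images, so (10) and (3b) imply:

1. Given $(A_{i,t},S_{i,t})$, the next secret child is uniform, and its label independently has its original law.
2. The vector $\hat e$ is independent of $Zg$.

By the second fact, $\langle Zg,\hat e\rangle$ has law $\mathcal N(0,\|g\|^2/n)$ under $\mathsf Q$. For large $n$, the event in (13) thus has $\mathsf Q$-probability at most $\delta/3$. We finish by bounding the total variation distance between $\mathsf P$ and $\mathsf Q$ by $\delta/3$.

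Put
$$\nu=\frac{\delta}{9N(T+1)},\qquad J=(T+1)\ln\frac{2^{B+1}}\nu,\qquad k=\lceil J/\nu^4\rceil.$$
Call $(i,t)$ *bad* if $q_{i,t}<\nu2^{-B}$ or $\varrho_{i,t}<1-\nu$. The first alternative has $\mathsf Q$-probability at most $\nu$. If it does not occur, and agent $i$ has had no earlier bad time, then
$$\mu_i(A_{i,t}\mid S_{i,t})=\prod_{s\le t}q_{i,s}\prod_{s<t}\varrho_{i,s}\ge e^{-J}.$$

Fix $(A_{i,t},S_{i,t})$ satisfying this last inequality. Conditioning $\mu_i(\cdot\mid S_{i,t})$ on $A_{i,t}$ produces relative entropy at most $J$. Before conditioning, the labels of the $k$ children are independent. Their marginal relative entropies therefore sum to at most $J$.

The ratio $\varrho_{i,t}$ is the density of the conditioned marginal of the chosen child with respect to its original law. The first fact above and Pinsker's inequality give
$$\mathbb E_{\mathsf Q}\big[(1-\varrho_{i,t})_+\mid A_{i,t},S_{i,t}\big]\le\sqrt{J/(2k)}\le\nu^2.$$
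By Markov's inequality, $t$ is the first bad time of agent $i$ with probability at most $2\nu$.

If no pair is bad, (14) gives $\mathsf P(m\mid S)/\mathsf Q(m\mid S)\ge1-N(T+1)\nu$. Thus the total variation distance is
$$\mathbb E_{\mathsf Q}\Big(1-\frac{\mathsf P(m\mid S)}{\mathsf Q(m\mid S)}\Big)_+\le3N(T+1)\nu=\delta/3.$$
This proves (13). Since $k=O(b+n)$, all conditions on $n$ follow from $n\ge C\log(2b)$ with $C$ large enough. ∎

## Appendix C: Proof of Lemma 1

Choose $z\in Y$ with $w_z\le1/2$. For $i\in Y\setminus\{z\}$, take uniform signs $\sigma_i$, independent of each other and of $\zeta$. Set
$$\chi_i=w_i\sigma_i,\qquad\varphi_i=r\sigma_i/4+(\zeta_i-\zeta_z)/2.$$
Set $\chi_z=-\sum_{i\ne z}\chi_i$ and $\varphi_z=0$. Then $\varphi$ is 1-Lipschitz on $Y$, and $|\varphi_i|\le\Delta$.

Work in the $L^2$ space of the product of this probability space with the interval $[-\Delta,T+2\Delta]$. The interval carries Lebesgue measure, has variable $\tau$, and has length $W\le4T$. For $i\in Y$ and $0\le t\le T_i$, define
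$$g_{i,t}=\chi_i\mathbf 1\{\tau\le t+\varphi_i\},\qquad g_i=\chi_i\mathbf 1\{\tau\le T+\Delta+\varphi_i\}.$$
Agents outside $Y$ receive zero vectors. Let $x$ be the constant function $-W^{-1/2}$.

If $s+d(i,j)\le t$, then $s+\varphi_j\le t+\varphi_i$. The two vectors in (3a) therefore have disjoint supports. The sum $\sum_ig_i$ vanishes for $\tau\le T+\Delta+\min\varphi$, which proves (3b).

For $i\ne z$, every $\langle g_{i,t},x\rangle$ equals $-rw_i/(4\sqrt W)$. For $i=z$ it equals zero. The objective is thus at least $r/(16\sqrt T)$.

To bound $Q_\theta$, take distinct $i,j\in Y\setminus\{z\}$. Let $s_i,s_j$ be the random thresholds defining their selected vectors. Then $s_i-s_j=U+r(\sigma_i-\sigma_j)/4$, where $U$ is independent of the signs and has density at most $2K/d(i,j)$. Using $2\min(s_i,s_j)=s_i+s_j-|s_i-s_j|$, we get
$$\langle g_{i,\theta_i},g_{j,\theta_j}\rangle=\frac{w_iw_j}8\,\mathbb E\Big[\big|U+\tfrac r2\big|+\big|U-\tfrac r2\big|-2|U|\Big]\le\frac{Kr^2w_iw_j}{8\,d(i,j)}.$$
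The inequality holds because the bracket is a nonnegative function of $U$ with integral $r^2/2$.

Both $\|g_z\|^2$ and $\sum_{i\ne z}\|g_i\|^2$ are at most $W\|w\|^2$. Hence
$$Q_\theta\le\sum_i\|g_i\|^2+2\|g_{z,\theta_z}\|^2+2\Big\|\sum_{i\ne z}g_{i,\theta_i}\Big\|^2\le24T\|w\|^2+\tfrac14Kr^2I(w)=:\bar Q.$$
Dividing all the vectors $g_{i,t}$ by $\sqrt{\bar Q}$ gives a feasible point with $\|g_i\|\le1\le M_i$. Therefore $v^2\ge r^2/(256T\bar Q)$. ∎

## Appendix D: Proof of Theorem 3

Throughout this appendix, $C$ denotes an absolute constant.

**Upper bound.** Take a feasible point of (2) and a cover, whose radii we may assume are at most $\Delta$. Since $\|g_{i,t}\|\le\|g_i\|$, condition (3c) gives $\|\sum_ig_{i,\theta_i}\|\le1$. In particular, $v\le1$.

Testing the Dirichlet principle with a distance function gives $\mathcal R_\kappa(i,j)\ge d(i,j)^2$. So every cover has either a radius at least $\Delta/3$ or $\sqrt H\ge\Delta/3$. This settles the case $T<6\Delta$.

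Assume $T\ge6\Delta$. Put $\tilde g_{i,t}=g_{i,t}-g_{i,0}$ and $\tilde g_i=g_i-g_{i,0}$. A signed sum of these vectors is a difference of two sums of the form $\sum_ig_{i,\theta_i}$. Thus
$$\Big\|\sum_i\pm\,\tilde g_{i,\theta_i}\Big\|\le2\quad\text{for all signs and all }\theta.\tag{15}$$

Let $P^i_t$ be the orthogonal projection onto the span of the event vectors $g_{j,s}$ with $s+d(i,j)\le t$. The range of $P^i_t$ lies in that of $P^j_{t+d(i,j)}$. By (3a), $P^i_tg_i=g_{i,t}$ for $0\le t\le T_i$.

Let $\mathcal I=\{\Delta,\dots,T-2\Delta\}$, so that $|\mathcal I|\ge T/2$. Define $x_i=|\mathcal I|^{-1}\sum_{t\in\mathcal I}P^i_tx$. For neighbors $i,j$, we have $P^j_{t-1}\le P^i_t\le P^j_{t+1}$ in the operator order. Summing over $t$ shows that $\sum_t(P^i_t-P^j_t)$ has norm at most 1. Hence
$$\|x_i-x_j\|\le2/T.\tag{16}$$

Partition $V$ into clusters $V_j\subseteq\mathcal B(c_j,\rho_j)$. For $i\in V_j$ and $t\in\mathcal I$, the nesting of the ranges gives
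$$\langle\tilde g_{i,t+\rho_j},x\rangle=\langle\tilde g_i,P^{c_j}_tx\rangle+\big\langle\tilde g_{i,t+\rho_j},(P^{c_j}_{t+2\rho_j}-P^{c_j}_t)x\big\rangle.$$
Moreover, $\sum_t\|(P^{c_j}_{t+2\rho_j}-P^{c_j}_t)x\|^2\le2\rho_j$. All the $g_{i,0}$ lie in the range of $P^{c_1}_t$ for $t\ge\Delta$, so (3b) gives
$$\Big\langle\sum_ig_{i,0},x\Big\rangle=-\Big\langle\sum_i\tilde g_i,x_{c_1}\Big\rangle.$$

Bound each maximum in (2) from below by the average over the times $t+\rho_j$, $t\in\mathcal I$. The objective is then at most
$$-\sum_j\langle G_j,x_{c_j}-x_{c_1}\rangle+2\sum_jD_j\sqrt{\rho_j/T},\tag{17}$$
where $G_j=\sum_{i\in V_j}\tilde g_i$ and $D_j=\max_{t\in\mathcal I}\|\sum_{i\in V_j}\tilde g_{i,t+\rho_j}\|$.

Averaging the square of (15) over signs that are constant on clusters gives $\sum_jD_j^2\le4$. The second term of (17) is therefore at most $4\sqrt{\sum_j\rho_j/T}$.

For the first term we use the little Grothendieck inequality [16]: if $\|z_j\|\le1$ for all $j$, then
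$$\sum_{j,j'}\langle z_j,z_{j'}\rangle\langle G_j,G_{j'}\rangle\le\frac\pi2\max_\pm\Big\|\sum_j\pm G_j\Big\|^2.$$
Fix $\kappa$ and orient the edges. Let $z_j(e)$ be the unit electrical flow from $c_j$ to $c_1$ on edge $e$, divided by $\sqrt{\kappa_e}$. Then $\|z_j\|^2=\mathcal R_\kappa(c_j,c_1)$, and
$$x_{c_j}-x_{c_1}=\sum_ez_j(e)\sqrt{\kappa_e}\,\big(x_{\mathrm{tail}(e)}-x_{\mathrm{head}(e)}\big).$$
By Cauchy–Schwarz, (16) and (15), the first term of (17) is at most
$$\frac2T\Big\|\sum_jz_j\otimes G_j\Big\|\le\frac2T\sqrt{2\pi\max_j\mathcal R_\kappa(c_j,c_1)}.$$
Optimizing over $\kappa$ and the cover gives $v\le6\,\omega$.

**Lower bound.** Write $\lambda=\log(2T)$. We construct a cover whose cost is at most $C\lambda^{7/4}v$.

Let $Y$ be an $r$-separated set with at least two points, where $r\ge1$, and let $w$ be a probability vector on $Y$. The empirical distribution $\hat w$ of $T^2$ independent samples from $w$ satisfies
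$$\mathbb E\|\hat w\|^2\le\|w\|^2+T^{-2},\qquad\mathbb E\,I(\hat w)\le I(w).$$
Its support lies in a set $Y'\subseteq Y$ with $2\le|Y'|\le T^2+1$.

Bourgain's theorem [17] gives Euclidean vectors $\Psi_i$, $i\in Y'$, with
$$d(i,j)/(C\lambda)\le\|\Psi_i-\Psi_j\|\le d(i,j).$$
Take their inner products with a standard Gaussian vector and divide by $C\sqrt\lambda$. The resulting function is 1-Lipschitz with probability at least $1/2$. Conditioned on this event, it satisfies the hypothesis of Lemma 1 with $K=C\lambda^{3/2}$. Averaging over the sample gives
$$v^{-2}\le C_0\big(1+\mathcal E(w)\big),\qquad\mathcal E(w)=T^2\|w\|^2/r^2+\lambda^{3/2}T\,I(w).$$

If $v^2\ge1/(2C_0)$, we are done, because $\omega\le1$. Otherwise $\mathcal E(w)\ge1/(2C_0v^2)$ for every $w$. As in Frostman's argument in potential theory, choose $w$ to minimize $\mathcal E$. The first-order conditions give
$$\frac{T^2}{r^2}w_i+\lambda^{3/2}T\sum_{j\ne i}\frac{w_j}{d(i,j)}\ge\frac1{2C_0v^2}\quad\text{for all }i\in Y.$$
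Call $i$ *heavy* if the first summand is at least half the right side, and *light* otherwise. There are at most $C(vT/r)^2$ heavy points.

For a light point $i$, split the second summand into $O(\lambda)$ dyadic ranges of distance. One range yields an integer $\rho_i\ge r$ with
$$\rho_i\le Cv^2\lambda^{5/2}T\,w(\mathcal B(i,\rho_i)).$$
Select disjoint balls greedily, in decreasing order of radius. Their threefold dilations cover all light points, and their radii sum to at most $Cv^2\lambda^{5/2}T$.

Apply this construction to a maximal $r$-separated set $Y_r$ for each power of two $r\le\max\{1,\Delta/2\}$. Each $Y_r$ has at least two points, and $Y_1=V$. Give each point of $Y_r$ a parent in $Y_{2r}$ within distance $2r$. At the last scale use $o$ as the parent, which is within distance $4r$.

Call a point at a given scale *central* if it and all its ancestors in the sets $Y_r$ are heavy. Also call the root $o$ central. We now cover $V$ using central points as centers.

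A central point of $Y_1$ gets a ball of radius zero. Any other node has a highest light ancestor, possibly itself, at some scale $r$. This ancestor is within $2r$ of the node and has a central parent within $4r$. It also lies in the threefold dilation of a selected ball of radius $\rho\ge r$.

For each selected ball that arises in this way, choose one such parent and place a ball of radius $12\rho$ there. These balls complete the cover. Their radii sum to at most $Cv^2\lambda^{7/2}T$.

It remains to bound $H$ of the centers. Join each central point to its parent by a shortest path. Divide the total conductance equally among the $O(\lambda)$ scales, then among the paths at each scale, and then along each path. At scale $r$ there are at most $C(vT/r)^2$ paths, each of length at most $4r$. Each therefore has resistance at most $C\lambda v^2T^2$.

Every central point reaches $o$ through $O(\lambda)$ such paths. Rayleigh monotonicity and the triangle inequality for resistance give $H\le C\lambda^2v^2T^2$. Hence $\omega\le C\lambda^{7/4}v$. ∎

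## Appendix E: Proof of Theorem 4

Let $v_N^\circ$ be the value of the symmetric program with $N$ agents at mutual distance 1, events $0\le t<T$, and $g_i=g_{i,T}$. Deleting the last event of $o$ shows that $v\le v_N^\circ$. Setting the vectors of $o$ to zero shows that $v\ge v_{N-1}^\circ$. It suffices to treat $v_N^\circ$, for any local bounds $M_i\ge1$.

Put $\tau_0=\ln2/4$. Define $A(\tau)=(e^{4\tau}-1)/4$ for $\tau\le\tau_0$, and $A(\tau)=(4\tau+1-\ln2)^2/4$ otherwise. We show that $(v_N^\circ)^{-2}/N\to A(\tau)$.

**Upper bound on $v_N^\circ$.** Take a feasible point with positive objective. Let $C_t=\sum_ig_{i,t}$ and $u_t=\|C_t\|^2$. By (3a) and (3b), the vectors $C_0,\dots,C_T$ are orthogonal. The objective is at most $\min_t\langle-C_t,x\rangle$, and hence at most $(\sum_t1/u_t)^{-1/2}$.

Put $D_t=N\sum_i\|g_{i,t}-g_{i,t-1}\|^2$ for $t\ge1$. Condition (3c) with all $\theta_i=t$ reads
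$$u_t+\frac1N\sum_{s>t}D_s\le1.\tag{18}$$
Given $\lambda_t\ge0$, define $y_t=(N^{-1}\sum_{s<t}\lambda_s)^{1/2}$ for $0\le t\le T$, and $y_{T+1}=0$. Each agent's increments are orthogonal, so Cauchy–Schwarz over the agents gives
$$\sum_{t=0}^T(y_t+y_{t+1})^2u_t=\Big\|\sum_{t=1}^T(-1)^ty_t(C_t-C_{t-1})\Big\|^2\le\sum_{t=1}^Ty_t^2D_t.$$
Summing (18) with weights $\lambda_t$ therefore yields $\sum_t[\lambda_t+(y_t+y_{t+1})^2]u_t\le\sum_t\lambda_t$. Another application of Cauchy–Schwarz gives
$$\sum_t\frac1{u_t}\ge\frac{\big(\sum_t\sqrt{\lambda_t+(y_t+y_{t+1})^2}\big)^2}{\sum_t\lambda_t}.$$

Take $\lambda_t=\Lambda'(t/N)$, where $\Lambda(s)=e^{-4s}-e^{-8s}$ for $s\le\tau_0$ and $\Lambda(s)=1/4$ afterwards. Then $\Lambda'\ge0$ and $\sqrt{\Lambda'+4\Lambda}=\max\{2e^{-4s},1\}$. After division by $N$, the right side converges to
$$\frac1{\Lambda(\tau)}\Big(\int_0^\tau\max\{2e^{-4s},1\}\,ds\Big)^2=A(\tau).$$

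**Lower bound on $v_N^\circ$.** Use $T+1$ mutually orthogonal spaces. In the $t$-th space, choose a unit vector $e_t$. Orthogonally to it, choose unit vectors $z_{1,t},\dots,z_{N,t}$ with pairwise inner products $-1/(N-1)$, so that their sum is zero. For positive numbers $u_t$, set
$$g_{i,t}=\frac1N\Big[\sqrt{u_t}\,(e_t+z_{i,t})+2\sum_{s<t}\sqrt{u_s}\,z_{i,s}\Big],\qquad x=-\Big(\sum_t\frac1{u_t}\Big)^{-1/2}\sum_t\frac{e_t}{\sqrt{u_t}}.$$
Condition (3a) holds because $z_{i,t}-e_t\perp z_{i,t}+e_t$. Condition (3b) holds because $\sum_ig_i=\sqrt{u_T}\,e_T$. The objective equals $(\sum_t1/u_t)^{-1/2}$.

Let $U_t=2u_t+4\sum_{s<t}u_s$. Then $\|g_i\|^2=U_T/N^2$, and for $i\ne j$,
$$\langle g_{i,s},g_{j,t}\rangle=\frac{Nu_t\mathbf 1\{s=t\}-U_{\min(s,t)}}{N^2(N-1)}.$$
Consequently $Q_\theta\le\max_t\{u_t+(U_T-U_t)/N\}$. If this maximum is at most 1, then also $\|g_i\|^2\le(N+2)/N^2\le1$, and the point is feasible.

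Let $\tau_1=\min\{\tau,\tau_0\}$ and
$$u(s)=\frac{\min\{1,e^{4(s-\tau_1)}\}}{1+4(\tau-\tau_1)}.$$
Direct integration gives $u(s)+4\int_s^\tau u\le1$ on $[0,\tau]$, and $\int_0^\tau ds/u(s)=A(\tau)$. For fixed $\eta\in(0,1)$, the choice $u_t=(1-\eta)u(t/N)$ is therefore feasible for large $N$. It gives $\limsup\,(v_N^\circ)^{-2}/N\le A(\tau)/(1-\eta)$. Let $\eta\to0$. ∎
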